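\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\begin{document}

\title{A short proof of the regret bound for the double Vovk-Azoury-Warmuth algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Rokhlin and Gurtovaya that the online multi-kernel algorithm VAW$^2$ has expected regret $O(T^{1/2}\ln T)$. The step specific to this algorithm is to control the untruncated expert predictions, which serve as features at the second level. Earlier proofs do this by an additional regret analysis of the experts. We observe that the squared Vovk-Azoury-Warmuth (VAW) prediction is a term of the objective which the algorithm minimizes, and so is at most the value of this objective at zero. The theorem then follows from one elementary lemma, used once at each level, and the formula for the variance of a sample mean. The resulting bound is slightly smaller than the original one.
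\end{abstract}

\section{Introduction}\label{sec:1}
Online regression in a reproducing kernel Hilbert space (RKHS) meets two obstacles: the cost of a step grows with the number of past examples, and a good kernel is rarely known in advance. Random features \cite{RR07} deal with the first by passing to a linear model of fixed dimension. For the second, one can run such a model for each kernel of a dictionary and aggregate the predictions \cite{Sahoo,Shen}.

For the square loss, Rokhlin and Gurtovaya \cite{RG} proposed to use the Vovk-Azoury-Warmuth (VAW) algorithm \cite{Vovk01,AW} for both tasks, and called the result VAW$^2$. Their main theorem \cite[Theorem 2]{RG} bounds its expected regret w.r.t.\ any function from any RKHS of the dictionary. The bound is $O(T^{1/2}\ln T)$ if about $T^{1/2}$ features per kernel are used. The algorithm does not truncate predictions and does not know the range of the labels.

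The difficulty is that the regret bound for VAW depends on the size of the features, and the second-level features are themselves VAW predictions. In \cite{RG} a prediction is estimated by its loss, this loss by the cumulative loss of the expert, and the latter by a further application of the regret bound, with the zero comparator. The shortest form of this argument that we know is in the later work on dynamic regret: see the proofs of \cite[Lemma 4]{R25} and \cite[Theorem 5]{RK}. There the estimate is summed over time, and the meta-algorithm is compared directly with a single expert. It still rests on the regret bound of the level below, whose parameters thereby enter the estimate for the level above.

Here we remove this step. If the labels are bounded by $Y$, then the definition of VAW shows in one line that its predictions are bounded by $Y\sqrt T$, \emph{whatever the features, their dimension and the regularization parameter}. So the output of one VAW algorithm is always an admissible input for another. Comparing a minimizer with zero is a familiar way to bound the penalty in regularized risk minimization \cite[Chapter 5]{SC}. We apply it to the squared prediction, which VAW treats as a part of the penalty (see \cite{Orabona} for this view).

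The two remaining ingredients are classical and are also used in \cite{RG}. One is the VAW regret bound. It is quoted in \cite{RG,R25,RK}, but we include a proof: the usual argument with increments of the ridge minimum \cite{AW,CBL,GGHS}, arranged so that no explicit formula or update rule for the weights is needed. The other is Maurey's sampling argument \cite{Pisier}, applied to random features in \cite{RR08}; we use it in the form of \cite[Lemma 2]{R25}, again with proof.

Section \ref{sec:2} fixes the setting and contains the only lemma needed. In Section \ref{sec:3} we prove the theorem, compare it with the original statement, and add some refinements. Section \ref{sec:4} has closing remarks. For computer experiments with the algorithm see \cite{RG}.

\section{Preliminaries}\label{sec:2}
Let $\mathsf P$ be a probability measure on $\Theta$, and let $\phi:\mathcal X\times\Theta\to[-a,a]$ be measurable in the second argument. Following \cite{RR08,RG}, define $\mathcal H$ as the space of functions
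\begin{equation}\label{2.1}
f(x)=\int_\Theta g(\theta)\phi(x;\theta)\,\mathsf P(d\theta),\qquad g\in L^2(\mathsf P),
\end{equation}
where $\|f\|_{\mathcal H}$ is the least $L^2(\mathsf P)$-norm of a function $g$ representing $f$. The minimum is attained, since these $g$ form a closed affine subspace. This is the RKHS with the kernel $\int\phi(x;\theta)\phi(x';\theta)\,\mathsf P(d\theta)$, but only the definition will be used. The translation invariant kernels of \cite{RG} correspond to
\[
\mathcal X=\mathbb R^d,\qquad \theta=(\omega,b),\qquad \phi(x;\theta)=\sqrt2\cos(\langle\omega,x\rangle+b),\qquad a^2=2.
\]
There $\mathsf P$ has a density $p$, and (\ref{2.1}) is written in terms of $\gamma=gp$.

Consider features $u_1,\dots,u_T\in\mathbb R^n$ and labels $y_1,\dots,y_T\in[-Y,Y]$, where $Y>0$. For $\lambda>0$ put
\[
F_t(w)=\lambda\|w\|^2+\sum_{s=1}^t(\langle w,u_s\rangle-y_s)^2,\qquad
G_t(w)=F_{t-1}(w)+\langle w,u_t\rangle^2,
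\]
with the Euclidean norm. The VAW algorithm with parameter $\lambda$ predicts
\[
\widehat y_t=\langle w_t,u_t\rangle,\qquad w_t=\argmin_{w\in\mathbb R^n}G_t(w).
\]

\begin{lemma}\label{lem:1}
{\rm(i)} For arbitrary features, $\widehat y_t^{\,2}\le TY^2$ for $t=1,\dots,T$.

{\rm(ii)} If $\sum_{t=1}^Tu_{t,k}^2\le B$ for each coordinate $k$, then for all $w\in\mathbb R^n$
\[
\sum_{t=1}^T(\widehat y_t-y_t)^2\le F_T(w)+nY^2\ln\left(1+\frac B\lambda\right).
\]
\end{lemma}
\begin{proof}
(i) Since $F_{t-1}\ge0$ and $w_t$ minimizes $G_t$,
\[
\widehat y_t^{\,2}\le G_t(w_t)\le G_t(0)=y_1^2+\dots+y_{t-1}^2\le TY^2.
\]

(ii) Put $M_t=\min F_t$, $S_t=\lambda I+\sum_{s\le t}u_su_s^\top$ and $q_t=S_t^{-1/2}u_t$. Expanding the quadratic function $G_t$ at its minimizer gives $G_t(w_t+v)=G_t(w_t)+\|S_t^{1/2}v\|^2$. Also, $F_t(w)=G_t(w)-2y_t\langle w,u_t\rangle+y_t^2$. Hence for all $v$
\[
F_t(w_t)-F_t(w_t+v)=2\langle y_tq_t,S_t^{1/2}v\rangle-\|S_t^{1/2}v\|^2\le\|y_tq_t\|^2.
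\]
Thus $F_t(w_t)\le M_t+Y^2\|q_t\|^2$, and
\begin{equation}\label{2.2}
(\widehat y_t-y_t)^2=F_t(w_t)-F_{t-1}(w_t)\le M_t-M_{t-1}+Y^2\|q_t\|^2.
\end{equation}
Next, $\det S_{t-1}/\det S_t=\det(I-q_tq_t^\top)=1-\|q_t\|^2\le e^{-\|q_t\|^2}$. Multiply over $t$ and apply the AM-GM inequality to the eigenvalues of $S_T$:
\[
\sum_{t=1}^T\|q_t\|^2\le\ln\frac{\det S_T}{\lambda^n}\le n\ln\frac{\operatorname{tr}S_T}{n\lambda}\le n\ln\left(1+\frac B\lambda\right).
\]
Now sum (\ref{2.2}), using $M_0=0$ and $M_T\le F_T(w)$.
\end{proof}

\section{Main results}\label{sec:3}
Let $\mathcal H_1,\dots,\mathcal H_N$ be spaces of the form (\ref{2.1}), given by pairs $(\phi_j,\mathsf P_j)$ with $|\phi_j|\le a$. Fix any sequence $(x_t,y_t)\in\mathcal X\times[-Y,Y]$. For each $j$ draw an i.i.d.\ sample $\theta_{j1},\dots,\theta_{jm}$ from $\mathsf P_j$, and put $\Phi_j(x)=(\phi_j(x;\theta_{jk}))_{k=1}^m$. The expectation $\mathsf E$ refers to these samples. The algorithm VAW$^2$ has two levels:
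\begin{itemize}
\item expert $j$ runs VAW with parameter $\lambda$ on $(\Phi_j(x_t),y_t)$ and predicts $z_{t,j}$;
\item the meta-algorithm runs VAW with parameter $\mu$ on $(z_t,y_t)$, where $z_t=(z_{t,1},\dots,z_{t,N})$. It obtains weights $\alpha_t\in\mathbb R^N$ and predicts $\langle\alpha_t,z_t\rangle$.
\end{itemize}
In \cite{RG} the two parameters are equal.

\begin{theorem}\label{th:1}
For all $\lambda,\mu>0$, $j\in\{1,\dots,N\}$ and $f\in\mathcal H_j$,
\begin{align}
\mathsf E\sum_{t=1}^T(\langle\alpha_t,z_t\rangle-y_t)^2\le{}&\sum_{t=1}^T(f(x_t)-y_t)^2+\mu+(\lambda+a^2T)\frac{\|f\|_{\mathcal H_j}^2}{m}\nonumber\\
&+mY^2\ln\left(1+\frac{a^2T}{\lambda}\right)+NY^2\ln\left(1+\frac{T^2Y^2}{\mu}\right).\label{3.1}
\end{align}
In particular, if $m\propto\sqrt T$ and $T\to\infty$ with the other parameters fixed, then
\begin{equation}\label{3.2}
\mathsf E\sum_{t=1}^T(\langle\alpha_t,z_t\rangle-y_t)^2\le\min_{1\le j\le N}\ \inf_{\|f\|_{\mathcal H_j}\le R}\ \sum_{t=1}^T(f(x_t)-y_t)^2+O\left((R^2+Y^2\ln T)\sqrt T\right).
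\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:1}(i), every expert $i$ satisfies $\sum_tz_{t,i}^2\le T^2Y^2$. Apply Lemma \ref{lem:1}(ii) to the meta-algorithm, with $B=T^2Y^2$ and the $j$-th basis vector as comparator, and to expert $j$, with $B=a^2T$. For every realization of the samples and every $w\in\mathbb R^m$ we get
\begin{align}
\sum_{t=1}^T(\langle\alpha_t,z_t\rangle-y_t)^2&\le\sum_{t=1}^T(z_{t,j}-y_t)^2+\mu+NY^2\ln\left(1+\frac{T^2Y^2}{\mu}\right),\label{3.3}\\
\sum_{t=1}^T(z_{t,j}-y_t)^2&\le\sum_{t=1}^T(\langle w,\Phi_j(x_t)\rangle-y_t)^2+\lambda\|w\|^2+mY^2\ln\left(1+\frac{a^2T}{\lambda}\right).\label{3.4}
\end{align}
Let $g$ represent $f$ in (\ref{2.1}) with the least norm, and take $w=m^{-1}(g(\theta_{jk}))_{k=1}^m$. Then $\langle w,\Phi_j(x_t)\rangle$ is the average of $m$ i.i.d.\ variables with mean $f(x_t)$ and second moment at most $a^2\|f\|_{\mathcal H_j}^2$. Therefore
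\begin{equation}\label{3.5}
\mathsf E(\langle w,\Phi_j(x_t)\rangle-y_t)^2\le(f(x_t)-y_t)^2+\frac{a^2\|f\|_{\mathcal H_j}^2}{m},\qquad
\mathsf E\|w\|^2=\frac{\|f\|_{\mathcal H_j}^2}{m}.
\end{equation}
Substituting (\ref{3.4}) into (\ref{3.3}) and taking expectations gives (\ref{3.1}). For $m\propto\sqrt T$ and $\|f\|_{\mathcal H_j}\le R$, the two terms containing $m$ are $O(R^2\sqrt T)$ and $O(Y^2\sqrt T\ln T)$, and the other two error terms are $O(\ln T)$, uniformly in $j$ and $f$. This gives (\ref{3.2}).
\end{proof}

To recover \cite[Theorem 2]{RG}, put $a^2=2$, $\mu=\lambda$ and divide by $2$. The right-hand side of (\ref{3.1}) becomes
\[
\frac12\sum_{t=1}^T(f(x_t)-y_t)^2+\frac\lambda2+\left(\frac\lambda2+T\right)\frac{\|f\|_{\mathcal H_j}^2}{m}+\frac{mY^2}{2}\ln\left(1+\frac{2T}{\lambda}\right)+\frac{NY^2}{2}\ln\left(1+\frac{Y^2}{\lambda}C\right)
\]
with $C=T^2$. The bound of \cite{RG} is the same expression with the larger value
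\[
C=2T(T+1)+2mT\ln(1+2T/\lambda),
\]
and its asymptotic assertion is (\ref{3.2}). So the original theorem is proved in full. The rest of this section contains refinements which are not needed for it.

The summed argument of \cite{R25,RK}, applied to VAW$^2$, would give $C=4T+2m\ln(1+2T/\lambda)$. This too can be improved directly from the definition of VAW, without a regret bound.

\begin{lemma}\label{lem:2}
For arbitrary features, the VAW predictions satisfy $\sum_{t=1}^T\widehat y_t^{\,2}\le4\sum_{t=1}^Ty_t^2$.
\end{lemma}
\begin{proof}
The inequality $s^2\le2(s-y_t)^2+2y_t^2$ gives $G_t+F_{t-1}\le2F_t+2y_t^2$ on $\mathbb R^n$. Here $G_t\ge G_t(w_t)\ge\widehat y_t^{\,2}+M_{t-1}$ and $F_{t-1}\ge M_{t-1}$. Evaluating at the minimizer of $F_t$, we get
\[
\widehat y_t^{\,2}\le2(M_t-M_{t-1})+2y_t^2.
\]
Sum over $t$ and use $M_T\le F_T(0)=\sum_ty_t^2$.
\end{proof}

Thus $B=4TY^2$ is admissible for the meta-algorithm, and \emph{$T^2$ can be replaced by $4T$ in} (\ref{3.1}). Truncating the experts to $[-Y,Y]$ gives $B=TY^2$, which lowers this bound by at most $NY^2\ln4$.

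Lemma \ref{lem:2} can also be deduced from the ridge regression identity of \cite[Theorem 1]{ZK}. For $n=1$ and $u_t=1$ we have $\widehat y_t=(y_1+\dots+y_{t-1})/(\lambda+t)$, and the lemma is a form of Hardy's inequality. The usual example $y_t=t^{-1/2}$, for which $\widehat y_t/y_t\to2$ and $\sum_ty_t^2$ diverges, shows that the constant $4$ is sharp.

The factor $\ln T$ in (\ref{3.2}) comes from keeping $\lambda$ fixed. With $\lambda=a^2T$, $\mu=1$ and $m=\lceil\sqrt T\rceil$, the expected regret w.r.t.\ any $f$ with $\|f\|_{\mathcal H_j}\le R$ is at most
\[
2a^2R^2\sqrt T+Y^2\lceil\sqrt T\rceil\ln2+1+NY^2\ln(1+4TY^2)=O\left((R^2+Y^2)\sqrt T\right).
\]
This is the order in $T$ obtained in \cite{Vovk06} without random features. The gain is due to the tuning, not to the new proof.

The two companion results of \cite{RG} follow in the same way. For its Theorem 1, run one VAW algorithm on the concatenation of $\Phi_1,\dots,\Phi_N$. Given $f=f_1+\dots+f_N$ with $f_j\in\mathcal H_j$, concatenate the vectors $w$ used in (\ref{3.5}) and apply Lemma \ref{lem:1}(ii) with $n=Nm$, $B=a^2T$. The variance of a sum of $N$ terms is at most $N$ times the sum of their variances, so the expected regret is at most
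\[
\frac{\lambda+Na^2T}{m}\sum_{j=1}^N\|f_j\|_{\mathcal H_j}^2+NmY^2\ln\left(1+\frac{a^2T}{\lambda}\right).
\]
It remains to minimize over the decompositions of $f$. In Theorem 3 of \cite{RG} the experts are truncated to $[-Y,Y]$, which does not increase their losses, and are averaged with exponential weights at rate $1/(8Y^2)$. The cumulative square loss of this average exceeds that of any truncated expert by at most $8Y^2\ln N$ \cite[Proposition 3.1 and Section 3.3]{CBL}. As in \cite{RG}, one uses this estimate in place of (\ref{3.3}).

\section{Conclusion}\label{sec:4}
The size of VAW predictions is controlled by the labels alone, and this is visible from the objective that defines them. The regret bound for VAW$^2$ is therefore the sum of two instances of one inequality and a sampling error. Since Lemmas \ref{lem:1}(i) and \ref{lem:2} assume nothing about the features, they apply unchanged to every VAW node of a deeper hierarchy. It would be interesting to find the sharp analogue of Lemma \ref{lem:2} for the discounted forecasters with hints used in \cite{R25,RK}.

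\begin{thebibliography}{99}
\bibitem{AW} K.S. Azoury, M.K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning} 43 (2001), 211--246.
\bibitem{CBL} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{GGHS} P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. \emph{Algorithmic Learning Theory}, 2019. arXiv:1805.11386.
\bibitem{Orabona} F. Orabona. \emph{Online Learning: A Modern Introduction Using Convex Optimization}. arXiv:1912.13213.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{RR07} A. Rahimi, B. Recht. Random features for large-scale kernel machines. \emph{Advances in Neural Information Processing Systems} 20, 2007.
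\bibitem{RR08} A. Rahimi, B. Recht. Uniform approximation of functions with random bases. \emph{46th Allerton Conference on Communication, Control, and Computing}, 2008.
\bibitem{R25} D.B. Rokhlin. A hierarchical Vovk-Azoury-Warmuth forecaster with discounting for online regression in RKHS. arXiv:2506.22631, 2025.
\bibitem{RG} D.B. Rokhlin, O.V. Gurtovaya. Random feature-based double Vovk-Azoury-Warmuth algorithm for online multi-kernel learning. arXiv:2503.20087, 2025.
\bibitem{RK} D.B. Rokhlin, G.A. Karapetyants. Dynamic regret for online regression in RKHS via discounted VAW and subspace approximation. arXiv:2604.25021, 2026.
\bibitem{Sahoo} D. Sahoo, S.C.H. Hoi, B. Li. Large scale online multiple kernel regression with application to time-series prediction. \emph{ACM Transactions on Knowledge Discovery from Data} 13 (2019).
\bibitem{Shen} Y. Shen, T. Chen, G.B. Giannakis. Random feature-based online multi-kernel learning in environments with unknown dynamics. \emph{Journal of Machine Learning Research} 20 (2019).
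\bibitem{SC} I. Steinwart, A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{Vovk01} V. Vovk. Competitive on-line statistics. \emph{International Statistical Review} 69 (2001), 213--248.
\bibitem{Vovk06} V. Vovk. On-line regression competitive with reproducing kernel Hilbert spaces. \emph{Theory and Applications of Models of Computation}, Springer, 2006.
\bibitem{ZK} F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. arXiv:1112.1390, 2011.
\end{thebibliography}

\end{document}
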